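# The Exchange Rate between Pairwise Keys in Secure Multi-terminal Strong Coordination

Claude

*Autonomous unpublished manuscript*

**Abstract.** In secure strong coordination over a multiple-access wiretap channel (MAC-WT), each of two encoders shares its own key with the decoder. An encoder with spare key can protect the other one by jamming in a way that only the decoder can undo. We ask how many bits of one key must be spent to save one bit of the other. We consider finite memoryless channels and allow private randomization and any constant number of channel uses per source symbol. For every such MAC-WT without cribbing, we prove that this exchange rate is 0, 1, or at least 2. Every nonnegative integer occurs, as does infinity. When the decoder's output is a physically degraded version of the eavesdropper's, any scheme with exchange rate below 2 lets the two encoders match the key rate of a single encoder holding both sources and both keys. On those channels we obtain a single-letter key-rate region for arbitrarily correlated sources and arbitrary targets, once the bandwidth ratio exceeds a finite threshold. For degraded channels on which both encoders can signal, we also classify the region with cribbing at large bandwidth. Whether non-integer exchange rates above 2 occur is left open.

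## I. Introduction

Strong coordination asks the nodes of a network to produce actions whose joint law is close in total variation to a prescribed i.i.d. law. If the actions must also be hidden from an eavesdropper, the randomness shared by the nodes acts as a secret key. Keys are distributed in advance and pair by pair, so one transmitter may run short while another has a surplus. It is then important to know how far the keys are interchangeable.

We study this question in the model of Ramachandran, Oechtering and Skoglund [1]. Two encoders observe correlated sources $X_1^n,X_2^n$ and share independent keys $K_1,K_2$ with a decoder. They transmit over a MAC-WT. The decoder has side information $W^n$ and generates an action $Y^n$, and the tuple $(X_1^n,X_2^n,W^n,Y^n)$ must be nearly independent of the eavesdropper's observation. To isolate the role of the keys, we allow $\kappa$ channel uses per source symbol, where [1] takes $\kappa=1$. The *exchange rate* is the least amount of $K_2$ that has to be spent per bit of $K_1$ saved when Encoder 1 delivers secret bits.

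With one encoder and a public link, the optimal key rate is Wyner's common information [2], [3]. Decoder side information is treated in [4], and point-to-point wiretap channels in [5]. With two encoders, Kurri et al. [6] characterize the noiseless problem without secrecy when the sources are conditionally independent and one key is unlimited. The tight result of [1] makes the same two assumptions and takes the legitimate channel to consist of deterministic links. Inner bounds with a cribbing encoder [7] appear in [1] and, without secrecy, in [8]. In the general case, the outer bound of [1] allows the two source descriptions to be chosen jointly, while its inner bound requires them to be chosen separately.

Jamming on behalf of another user is well known [9], including jamming with a signal known to the receiver [10]. The inner bound of [1] contains such schemes, and the exchange rates it yields vary continuously over the example of Section V. We show that the true exchange rate behaves differently: a code that achieves a value below 2 can be turned into one that achieves 1.

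The conversion uses ideas from cryptography. Halevi et al. [11] introduced additive randomized encodings, in which a noiseless sum of local encodings reveals a function of the inputs and nothing else. Bitansky, Erabelli, Garg and Ishai [12] proved that every finite function has such an encoding with statistical security. We need a counterpart that works over a noisy channel, against an eavesdropper who sees more than the decoder, and at constant rate. Our Lemma 2 adapts the idea of lifting one-sided privacy to full privacy [12], [13]. Our Lemma 3 applies the amplification method of [14] with the secret sharing of [15].

**Main Contributions.**

- We prove that, without cribbing, the exchange rate of every finite MAC-WT lies in $\{0,1\}\cup[2,\infty]$ (Theorem 3).
- For physically degraded channels with exchange rate below 2, we determine the key-rate region for all sources and targets at every sufficiently large bandwidth ratio (Theorems 1–3). The sources need not be conditionally independent, and both keys are finite.
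- For physically degraded channels on which both encoders can signal, we show that cribbing at large bandwidth either gives the region of a single encoder or gives no gain (Theorem 4).
- We exhibit binary-input channels with exchange rate exactly $m$ for each positive integer $m$ (Proposition 1). In particular, the constant 2 is sharp.

**Notations:** All alphabets are finite and logarithms are to base 2. Total variation distance is $\|p-q\|=\frac12\sum_x|p(x)-q(x)|$, and $A-B-C$ denotes a Markov chain. We abbreviate $X=(X_1,X_2)$, $K=(K_1,K_2)$ and $S=(X_1,X_2,W,Y)$, and write $\mathcal S$ for the alphabet of $S$.

Section II gives the model and Section III the main results. Cribbing is treated in Section IV and the example in Section V. Sections VI–X contain the proofs, and Section XI concludes.

## II. System Model

Fix a target p.m.f. $q=q_{X_1X_2WY}$ and a memoryless MAC-WT $p(\tilde y,\tilde z|\tilde x_1,\tilde x_2)$. The triples $(X_{1i},X_{2i},W_i)$ are i.i.d. with law $q_{X_1X_2W}$. The key $K_j$ consists of $\lfloor nR_{0j}\rfloor$ uniform bits. The keys are independent of each other and of $(X^n,W^n)$.

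**Definition 1.** A *code with bandwidth ratio $\kappa$* uses the channel $N\le\kappa n$ times. It consists of randomized encoders $p(\tilde x_j^N|x_j^n,k_j)$, $j=1,2$, and a randomized decoder $p(y^n|k_1,k_2,w^n,\tilde y^N)$. The eavesdropper observes $\tilde Z^N$.

**Definition 2.** A pair $(R_{01},R_{02})$ is *achievable at ratio $\kappa$* if some sequence of such codes satisfies
$$
\lim_{n\to\infty}\big\|p_{S^n\tilde Z^N}-q^{\otimes n}\,p_{\tilde Z^N}\big\|=0. \tag{1}
$$
The region $\mathcal R_\kappa(q)$ is the closure of the set of these pairs.

Let $q^{(1)}$ be the target in which $X_1$ is a uniform bit, $Y=X_1$, and $X_2,W$ are constant. A one-time pad serves this target with $R_{01}=1$, so $1-R_{01}$ measures the saving in the first key.

**Definition 3.** The *exchange rate* for Encoder 1 is
$$
\lambda_1=\inf\Big\{\frac{R_{02}}{1-R_{01}}\;:\;R_{01}<1,\ (R_{01},R_{02})\in\mathcal R_\kappa(q^{(1)})\text{ for some }\kappa<\infty\Big\},
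$$
with $\inf\varnothing=\infty$. The rate $\lambda_2$ is defined by interchanging the encoders.

We call the channel *degraded* if $p(\tilde y,\tilde z|\tilde x_1,\tilde x_2)=p(\tilde z|\tilde x_1,\tilde x_2)\,p(\tilde y|\tilde z)$. On such a channel the eavesdropper is the better receiver, and all secrecy must come from the keys.

## III. Main Results

Define
$$
C(q)=\min I(U;X_1,X_2,Y|W), \tag{2}
$$
where the minimum is over p.m.f.'s $q(x_1,x_2,w)\,p(u|x_1,x_2)\,p(y|u,w)$ with $S$-marginal $q$ and $|\mathcal U|\le|\mathcal S|+1$. For constant $W$, this is Wyner's common information between $(X_1,X_2)$ and $Y$. If $Y$ is a function of $(X_1,X_2)$, then $C(q)=H(Y|W)$. Put
$$
\mathcal H(q)=\{(R_{01},R_{02})\in\mathbb R_+^2:\ R_{01}+R_{02}\ge C(q)\}.
$$

We call the channel *synergistic* if, for some $L\ge1$, there are independent pairs $(V_1,\tilde X_1^L)$ and $(V_2,\tilde X_2^L)$ such that
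$$
I(V_1,V_2;\tilde Y^L)>\sum_{j=1}^2\max\{I(V_j;\tilde Y^L),\,I(V_j;\tilde Z^L)\}. \tag{3}
$$

**Theorem 1 (Achievable Rate Region).** *If the MAC-WT is synergistic, then $\mathcal H(q)\subseteq\mathcal R_\kappa(q)$ for every target $q$ and every $\kappa\ge\kappa_0$. Here $\kappa_0<\infty$ depends only on the channel and on the alphabet sizes of the target.*

The auxiliary variable in (2) depends on both sources, although neither encoder sees both. Also, only the sum of the key rates matters. The proof is in Section VI.

**Theorem 2 (Outer Bound).** *If the MAC-WT is degraded, then $\mathcal R_\kappa(q)\subseteq\mathcal H(q)$ for all $q$ and $\kappa$. This remains true if the two encoders are merged into one.*

This is the point-to-point converse of [3], [4], adapted to our setting in Section VII. Our central result is the following.

**Theorem 3 (Gap Theorem and Tight Characterization).** *For every MAC-WT,*
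$$
\lambda_1,\lambda_2\in\{0,1\}\cup[2,\infty],
$$
*and $\lambda_1=1$ if and only if $\lambda_2=1$. If the channel is degraded, then $\lambda_1,\lambda_2\ge1$ and the following are equivalent:*

*(a) $\min\{\lambda_1,\lambda_2\}<2$;*

*(b) the channel is synergistic;*

*(c) for every target $q$, $\mathcal R_\kappa(q)=\mathcal H(q)$ for all sufficiently large $\kappa$.*

The number 2 arises as follows. Suppose that Encoder 1 has no key and that $\lambda n$ bits of $K_2$ hide its $n$-bit message. At least $n$ bits of $K_2$ must stay unknown to the eavesdropper, so at most $(\lambda-1)n$ bits leak. For $\lambda<2$ this is less than the $n$ bits that the decoder receives, and so the code itself satisfies (3). Section VIII gives the proof.

**Remark 1.** Condition (3) is a multi-letter condition on the channel. For degraded channels, taking $L=1$ and $V_j=\tilde X_j$ shows that it holds whenever some independent inputs satisfy
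$$
I(\tilde X_1;\tilde X_2|\tilde Z)>I(\tilde X_1,\tilde X_2;\tilde Z|\tilde Y).
$$

**Remark 2.** The gain over separate source descriptions is unbounded. Let $X_1,X_2$ be independent and uniform on $k$ symbols, let $W$ be constant, and let $Y=\mathbf 1\{X_1=X_2\}$. In [1, Theorem 1], each description $U_j$ must then determine $X_j$. On a degraded channel that bound therefore needs $R_{01}+R_{02}\ge2\log k$, even when applied to extensions of the channel. In contrast, $C(q)=H(Y)\to0$ as $k\to\infty$.

## IV. Key Rates with Encoder Cribbing

Now let Encoder 1 see $\tilde X_2^N$ non-causally, so that its map is $p(\tilde x_1^N|x_1^n,k_1,\tilde x_2^N)$. Denote the resulting region by $\mathcal R^{\rm crib}_\kappa(q)$. We say that the eavesdropper *resolves* $\tilde X_2$ if there is a map $\chi$ such that $p(\tilde z|\tilde x_1,\tilde x_2)>0$ implies $\tilde x_2=\chi(\tilde z)$.

Let $\mathcal D(q)$ be the closure of the set of rate pairs at which $q$ can be strongly coordinated over two noiseless links, with no keys, no cribbing and no secrecy requirement. This is the problem of [6] without shared randomness. We use $\mathcal D(q)$ only as an operationally defined region.

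**Theorem 4 (Classification with Cribbing).** *Let the MAC-WT be degraded, and let $p(\tilde y|\tilde x_1,\tilde x_2)$ depend on each of its two inputs. There is $\kappa_0<\infty$, depending only on the channel and the alphabet sizes, such that the following hold.*

*(a) If the eavesdropper does not resolve $\tilde X_2$, then $\mathcal R_\kappa^{\rm crib}(q)=\mathcal H(q)$ for $\kappa\ge\kappa_0$.*

*(b) If the eavesdropper resolves $\tilde X_2$, then $\mathcal R_\kappa^{\rm crib}(q)\subseteq\mathcal D(q)$ for every $\kappa$, and $\mathcal R_\kappa^{\rm crib}(q)=\mathcal R_\kappa(q)=\mathcal D(q)$ for $\kappa\ge\kappa_0$.*

On these channels, the exchange rate with cribbing is therefore 1 or $\infty$. The proof is in Section IX.

**Remark 3.** Example 1 of [1] has independent uniform bits $X_1,X_2$, with $Y=X_1$ if $X_2=1$ and $Y$ erased otherwise. When its noise parameter is zero, $\tilde Z=\tilde Y=(\tilde X_1,\tilde X_2)$, so part (b) applies. On $\mathcal D(q)$ the first rate is at least 1, even if the decoder is given $X_2^n$, because the characteristic graph of $X_1$ is complete [16]. Hence $R_{01}\ge1$ with cribbing.

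Theorem 4 of [1], in the November 2024 version, gives $R_{01}=1/2$ here, so it needs an additional hypothesis. Its scheme lets $U_1$ depend on $U_2$, which Encoder 1 cannot recover from an encrypted input.

## V. Example: Every Integer Is an Exchange Rate

**Example 1.** Let the inputs be bits and let $0<\theta\le1$. At each use the channel draws an independent state $\Sigma\sim\mathrm{Bern}(\theta)$, unknown to the encoders.

- If $\Sigma=1$, then $\tilde Y=\tilde Z=(1,\tilde X_1\oplus\tilde X_2)$.
- If $\Sigma=0$, then $\tilde Y$ is an erasure and $\tilde Z=(0,\tilde X_2)$.

This channel is degraded.

**Proposition 1.** *In Example 1, $\lambda_1=1$ if $\theta>1/2$, and $\lfloor1/\theta\rfloor\le\lambda_1\le1/\theta$ if $\theta\le1/2$. If $\theta=1/m$ for a positive integer $m$ and $\kappa>m$, then*
$$
\mathcal R_\kappa(q^{(1)})=\{(R_{01},R_{02})\in\mathbb R_+^2:\ R_{01}+R_{02}/m\ge1\}.
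$$

*Proof.* With uniform $V_j=\tilde X_j$ we have
$$
I(V_1,V_2;\tilde Y)=\theta,\qquad I(V_1;\tilde Z)=0,\qquad I(V_2;\tilde Z)=1-\theta .
$$
So the channel is synergistic for $\theta>1/2$, and Theorem 3 gives $\lambda_1=1$.

For general $\theta$, let $R_{01}\le1$. Encoder 1 uses erasure codes of rate $\theta-\delta$ in two phases. In the first phase it sends $\lfloor nR_{01}\rfloor$ source bits padded with $K_1$, while Encoder 2 sends zeros. In the second it sends the remaining bits unpadded, while Encoder 2 sends a fresh bit of $K_2$ at every use.

The decoder removes $K_2$ and sees an erasure channel of capacity $\theta$. The eavesdropper's observation is exactly independent of $X_1^n$. Letting $\delta\to0$ shows that $(R_{01},(1-R_{01})/\theta)\in\mathcal R_\kappa(q^{(1)})$ for $\kappa>1/\theta$. The converse is proved in Section X. ∎

Thus the exchange rate equals 2 at $\theta=1/2$ and equals 1 for every larger $\theta$. With cribbing it equals 1 for every $\theta$, by Theorem 4(a).

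The two remaining values occur for $\tilde Y=(\tilde X_1,\tilde X_2)$. If $\tilde Z$ is constant, then $\lambda_1=0$. If $\tilde Z=\tilde Y$, then $\lambda_1=\infty$ by Theorem 4(b).

**Remark 4.** In Example 1, all independent single-letter auxiliaries satisfy
$$
\begin{aligned}
I(V_1;V_2,\tilde Y)-I(V_1;\tilde Z)&\le\theta\, I(V_2;\tilde X_2),\\
I(V_1,V_2;\tilde Z)-I(V_1,V_2;\tilde Y)&=(1-\theta)\,I(V_2;\tilde X_2).
\end{aligned}
$$
The constraints on $R_{01}$ and $R_{01}+R_{02}$ in [1, Theorem 1], with the channel terms scaled by $\kappa$, then force $R_{02}\ge(1-R_{01})/\theta$. That scheme is therefore suboptimal at large bandwidth for every $\theta\in(1/2,1)$.

## VI. Proof of Theorem 1

We first build keyless protocols that reveal a function of the encoders' inputs and nothing else. The keys enter only in the last step.

Let $g:\mathcal A\times\mathcal B\to\mathcal O$. An *$\epsilon$-evaluation* of $g$ of length $N$ consists of independently randomized encoders $a\mapsto\tilde X_1^N$ and $b\mapsto\tilde X_2^N$, a decoder acting on $\tilde Y^N$, and p.m.f.'s $\{Q_o\}_{o\in\mathcal O}$. For every $(a,b)$ we require that

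- the decoder outputs $g(a,b)$ with probability at least $1-\epsilon$, and
- the law of $\tilde Z^N$ is within $\epsilon$ of $Q_{g(a,b)}$.

The eavesdropper is thus allowed to learn $g(a,b)$. The channel *supports* $g$ if an $\epsilon$-evaluation exists for every $\epsilon>0$. When several evaluations are run, they use separate channel slots and fresh private randomness.

### A. The AND of two bits

We use the soft-covering lemma [2], [3]. Draw $\lceil2^{Nr}\rceil$ codewords i.i.d. from $p_V^{\otimes N}$, and send a uniformly chosen one through a memoryless channel $p_{Z|V}$. If $r>I(V;Z)$, the expected distance between the output law and $p_Z^{\otimes N}$ tends to zero.

**Lemma 1.** *A synergistic channel supports AND.*

*Proof.* Treat $L$ uses as one letter. By (3), we can choose $r_j>\max\{I(V_j;\tilde Y),I(V_j;\tilde Z)\}$ and $\gamma$ with
$$
r_1+r_2<\gamma<I(V_1,V_2;\tilde Y).
$$
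Draw independent codebooks $\mathcal C_j$ of $\lceil2^{Nr_j}\rceil$ words from $p_{V_j}^{\otimes N}$. On input 1, Encoder $j$ picks a uniform word of $\mathcal C_j$. On input 0, it draws a fresh word from $p_{V_j}^{\otimes N}$. It sends the word through $p(\tilde x_j|v_j)$.

On input $(0,0)$, the two outputs have laws $p_{\tilde Y}^{\otimes N}$ and $p_{\tilde Z}^{\otimes N}$. On input $(1,0)$, they come from a uniform word of $\mathcal C_1$ through the memoryless channels $p(\tilde y|v_1)$ and $p(\tilde z|v_1)$. By soft covering, each has vanishing expected distance from its law on input $(0,0)$. The same holds on input $(0,1)$.

The decoder outputs 1 exactly on the set
$$
\mathcal E=\bigcup_{(v_1^N,v_2^N)\in\mathcal C_1\times\mathcal C_2}\big\{\tilde y^N:\ p(\tilde y^N|v_1^N,v_2^N)>2^{N\gamma}p_{\tilde Y}^{\otimes N}(\tilde y^N)\big\}.
$$
We have $p_{\tilde Y}^{\otimes N}(\mathcal E)\le|\mathcal C_1||\mathcal C_2|2^{-N\gamma}\to0$. Hence the expected error vanishes on the three inputs whose AND is 0. On input $(1,1)$, it vanishes by the law of large numbers applied to the transmitted pair.

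Some pair of codebooks makes all these errors and distances small simultaneously. Take $Q_0=p_{\tilde Z}^{\otimes N}$, and let $Q_1$ be the law of $\tilde Z^N$ on input $(1,1)$. ∎

### B. Inner products

**Lemma 2.** *A channel that supports AND supports the inner product on $\mathbb F^d\times\mathbb F^d$, for every finite field $\mathbb F$ and every $d$.*

*Proof.* Let the inputs be $\xi$ and $\eta$, and put $o=\langle\xi,\eta\rangle$. Encoder 1 draws $\xi_1,\dots,\xi_k\in\mathbb F^d$ uniformly subject to $\sum_i\xi_i=\xi$. Encoder 2 draws $\rho_1,\dots,\rho_k\in\mathbb F$ uniformly subject to $\sum_i\rho_i=0$. For each $i\le k$, $s\in\mathbb F^d$ and $c\in\mathbb F\setminus\{0\}$, they run an $\epsilon'$-evaluation of
$$
\Theta_{i,s,c}=\mathbf 1\{\xi_i=s\}\wedge\mathbf 1\{\langle s,\eta\rangle+\rho_i=c\}.
$$

Put $\zeta_i=\langle\xi_i,\eta\rangle+\rho_i$. The array $\Theta$ is in one-to-one correspondence with the pair $\big(\zeta^k,(\xi_i)_{i:\zeta_i\ne0}\big)$. In particular, it determines $o=\sum_i\zeta_i$.

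The vector $\zeta^k$ is uniform among vectors with sum $o$, and is independent of $(\xi_1,\dots,\xi_k)$. Any $k-1$ of the $\xi_i$ are i.i.d. uniform. Let $\Theta^o$ be the array formed from such a $\zeta^k$ and from $k$ i.i.d. uniform vectors. Its law depends only on $o$, and
$$
\|p_\Theta-p_{\Theta^o}\|\le\Pr\{\zeta_i\ne0\text{ for all }i\}\le(1-1/|\mathbb F|)^{k-1}.
$$

There are fewer than $T=k|\mathbb F|^{d+1}$ evaluations, so the decoder errs with probability at most $T\epsilon'$. The eavesdropper's law is within $T\epsilon'+(1-1/|\mathbb F|)^{k-1}$ of the mixture $\mathbb E\bigotimes_{i,s,c}Q_{\Theta^o_{i,s,c}}$. Choose $k$ large and then $\epsilon'$ small. ∎

### C. Constant rate

Evaluating $n$ instances one by one would require error $o(1/n)$ for each, and the length per instance could then grow with $n$. We avoid this by secret sharing across the instances.

We use the Garcia–Stichtenoth tower [17]. For every prime power $\ell$ and every $k\ge1$, it provides a function field over $\mathbb F_{\ell^2}$ with genus at most $\ell^k$ and at least $(\ell-1)\ell^k$ rational places.

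**Lemma 3.** *Suppose that the channel supports AND. For every $g:\mathcal A\times\mathcal B\to\mathcal O$ there is $\kappa_g<\infty$ such that, for all $n$, the componentwise map $g^n$ has an $e^{-n/22}$-evaluation of length at most $\kappa_gn$.*

*Proof.* Let $\ell\ge16$ be a power of two with $\ell^2\ge|\mathcal O|$, and embed $\mathcal O$ in $\mathbb F=\mathbb F_{\ell^2}$. Put $d=|\mathcal B|$. Then $g(a,b)=\langle\xi(a),\eta(b)\rangle$, where $\xi(a)=(g(a,\beta))_{\beta\in\mathcal B}$ and $\eta(b)$ is the unit vector at $b$. By appending fixed dummy inputs, which increases $n$ by a factor of at most $\ell$, we may assume that $n=\ell^k$.

*Secret sharing.* In a function field of genus at most $n$, choose distinct rational places
$$
P_\infty,\quad P_1,\dots,P_n,\quad P'_1,\dots,P'_{11n}.
$$
Let $\mathcal L$ and $\mathcal L'$ be the Riemann–Roch spaces of $4nP_\infty$ and $8nP_\infty$. They have two properties.

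(i) Evaluation of $\mathcal L$ at any $2n$ of the places $P_i,P'_j$ is onto $\mathbb F^{2n}$. This follows from the Riemann–Roch theorem, since $4n-2n$ is at least twice the genus.

(ii) The product of two elements of $\mathcal L$ lies in $\mathcal L'$, and a nonzero element of $\mathcal L'$ has at most $8n$ zeros.

Encoder 1 draws $\phi\in\mathcal L^d$ uniformly subject to $\phi(P_i)=\xi(a_i)$ for all $i$. It also draws $\rho\in\mathcal L'$ uniformly subject to $\rho(P_i)=0$ for all $i$. Encoder 2 draws $\psi\in\mathcal L^d$ uniformly subject to $\psi(P_i)=\eta(b_i)$ for all $i$. Put
$$
h=\langle\phi,\psi\rangle+\rho .
$$
Then $h$ is uniform on $\{h\in\mathcal L':h(P_i)=g(a_i,b_i)\ \forall i\}$ and is independent of $(\phi,\psi)$.

By Lemma 2, fix an $\epsilon$-evaluation of the inner product on $\mathbb F^{d+1}$ with $\epsilon=1/(22|\mathbb F|^{2d+2})$. Its length does not depend on $n$. For each $j\le11n$, run it on the inputs $(\phi(P'_j),\rho(P'_j))$ and $(\psi(P'_j),1)$, whose inner product is $h(P'_j)$. The total length is linear in $n$.

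*Reliability.* Given $(\phi,\psi,\rho)$, the $11n$ runs fail independently, each with probability at most $1/22$. By Hoeffding's inequality, more than $n$ of them fail with probability at most $e^{-n/22}$. By (ii), distinct elements of $\mathcal L'$ differ in at least $3n$ of the places $P'_j$. The decoder can therefore correct $n$ errors, recover $h$, and read off the values $h(P_i)$.

*Secrecy.* Let $\pi_v$ be the eavesdropper's law in one run with input pair $v$. At most $|\mathbb F|^{2d+2}$ pairs have a given inner product $o$, and for each of them $\pi_v$ is within $\epsilon$ of $Q_o$. The pointwise minimum of these laws thus has mass at least $21/22$. Hence
$$
\pi_v=\tfrac{21}{22}\,Q'_o+\tfrac1{22}\,\pi'_v
$$
for some p.m.f.'s $Q'_o$ and $\pi'_v$.

Let $\Lambda$ contain each $j\le11n$ independently with probability $1/22$. The eavesdropper's observation can be generated from $\Lambda$, the values $h(P'_j)$ for $j\notin\Lambda$, and the input pairs of the runs in $\Lambda$. Since $\rho=h-\langle\phi,\psi\rangle$, it is the output of a fixed channel applied to
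$$
\big(\Lambda,\ h,\ (\phi(P'_j),\psi(P'_j))_{j\in\Lambda}\big).
$$

For each value of $\Lambda$ with $|\Lambda|\le n$, property (i) makes the last component uniform, and it is independent of $h$. Also $\Pr\{|\Lambda|>n\}\le e^{-n/22}$. So any two inputs with the same value of $g^n$ give eavesdropper laws within $e^{-n/22}$ of each other. Any one of these laws serves as $Q_{o^n}$. ∎

### D. The coordination scheme

Theorem 1 follows from Lemma 1 and the next lemma.

**Lemma 4.** *If the channel supports AND, then $\mathcal H(q)\subseteq\mathcal R_\kappa(q)$ for $\kappa\ge\kappa_0$, where $\kappa_0$ depends only on the channel and the alphabet sizes.*

*Proof.* Let $U$ attain (2), so that $C(q)=H(U|W)-H(U|S)$. Since surplus key can be discarded, it suffices to treat $R_{01}+R_{02}=C(q)+2\delta$ with $0<\delta<1/4$. Embed $\mathcal U$ in $G=\mathbb F_2^r$, where $r=\lceil\log(|\mathcal S|+1)\rceil+1$.

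*Hashing.* Put $l_j=\lfloor nR_{0j}\rfloor$ for $j=1,2$, and $l_3=\lfloor n\max\{H(U|S)-\delta,0\}\rfloor$. The sum $l=l_1+l_2+l_3$ satisfies
$$
n(H(U|W)+\delta)-3\le l\le n(r-\tfrac12).
$$
Let $\Gamma=(\Gamma_1,\Gamma_2,\Gamma_3):G^n\to\mathbb F_2^{l_1}\times\mathbb F_2^{l_2}\times\mathbb F_2^{l_3}$ be a uniformly random linear map. For i.i.d. $(U^n,S^n)$, the following hold on average over $\Gamma$.

1. $U^n$ can be recovered from $(\Gamma U^n,W^n)$ with vanishing error. This is Slepian–Wolf coding at a rate above $H(U|W)$ [18].
2. The distance of $(\Gamma_3U^n,S^n)$ from a uniform string independent of $S^n$ vanishes. This is trivial if $l_3=0$, and otherwise is privacy amplification at a rate below $H(U|S)$ [19].
3. $\Gamma$ is onto, except with probability at most $2^{l-rn}$.

Fix a sequence of surjective maps $\Gamma$ with the first two properties.

*Encoding.* For each $i$ and each $x_2\in\mathcal X_2$, Encoder 1 independently draws $\Phi_i(x_2)\sim p(u|X_{1i},x_2)$. Put $U_i=\Phi_i(X_{2i})$. Then $(X_i,W_i,U_i)$ is i.i.d. with the desired law, although neither encoder need know $U_i$.

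Encoders 1 and 2 draw uniform masks $A^n\in G^n$ and $B^n\in G^n$, respectively. They form
$$
D_1=\Gamma A^n+(K_1,0,0),\qquad D_2=\Gamma B^n+(0,K_2,0),
$$
which we pad with zeros to elements of $G^n$. For $t:\mathcal X_2\to G$ and $b,d_1,d_2\in G$, let
$$
g\big((t,d_1),(x_2,b,d_2)\big)=(t(x_2)+b,\ d_1,\ d_2).
$$
This function depends only on the alphabet sizes, and we set $\kappa_0=\kappa_g$. The encoders apply Lemma 3 with inputs $(\Phi_i+A_i,D_{1i})$ and $(X_{2i},B_i,D_{2i})$. The value being evaluated is
$$
O=(U^n+A^n+B^n,\ D_1,\ D_2).
$$

*Decoding.* From $O$, the decoder computes
$$
E=\Gamma(U^n+A^n+B^n)+D_1+D_2=(\Gamma_1U^n+K_1,\ \Gamma_2U^n+K_2,\ \Gamma_3U^n).
$$
It removes the keys, estimates $U^n$ with the help of $W^n$, and generates $Y^n$ through $p(y|u,w)$.

*Analysis.* Consider an ideal experiment in which $Y^n$ is generated from the true $U^n$, and $\tilde Z^N$ is drawn from $Q_O$. By Lemma 3 and property 1, the real and ideal laws of $(S^n,\tilde Z^N)$ differ by at most $2e^{-n/22}+o(1)$.

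In the ideal experiment, $S^n\sim q^{\otimes n}$. Since $\Gamma$ is onto, the pair $(U^n+A^n+B^n,D_2)$ is uniform and independent of $(S^n,U^n,K)$. This pair and $E$ determine $D_1$. Hence $S^n-E-\tilde Z^N$.

The first two components of $E$ are one-time padded, so property 2 shows that $E$ is asymptotically independent of $S^n$. The real law of $(S^n,\tilde Z^N)$ is therefore within $o(1)$ of $q^{\otimes n}Q$ for some p.m.f. $Q$. Replacing $Q$ by $p_{\tilde Z^N}$ at most doubles the distance, which proves (1). ∎

## VII. Proof of Theorem 2

Consider codes for which the distance in (1) is $\epsilon_n\to0$. Two p.m.f.'s on $\mathcal S^n$ at distance $\epsilon$ have entropies within $\epsilon n\log|\mathcal S|+1$ of each other. Applying this for each value of $\tilde Z^N$ and averaging gives
$$
H(S^n|\tilde Z^N)\ge nH_q(S)-o(n). \tag{4}
$$

Put $U_i=(K,\tilde Z^N,W^{i-1},W_{i+1}^n)$. The channel inputs are generated from $(X^n,K)$, so $U_i-X_i-W_i$. By degradedness, $Y^n$ is generated from $(K,\tilde Z^N,W^n)$ with independent randomness, so $Y_i-(U_i,W_i)-X_i$. Both chains also hold for merged encoders. Now
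$$
\begin{aligned}
n(R_{01}+R_{02})&\ge I(K;X^n,Y^n|W^n,\tilde Z^N)\\
&\ge H(S^n|\tilde Z^N)-H(W^n)-H(X^n,Y^n|K,W^n,\tilde Z^N)\\
&\overset{(a)}{\ge} nH_q(X,Y|W)-\sum_{i=1}^nH(X_i,Y_i|U_i,W_i)-o(n),
\end{aligned}
$$
where (a) uses (4) and subadditivity of entropy.

Let $J$ be uniform on $\{1,\dots,n\}$ and independent of everything else, and put $U=(J,U_J)$. The law of $(U,S_J)$ factors as in (2), and its $S$-marginal is within $\epsilon_n$ of $q$. Moreover,
$$
R_{01}+R_{02}\ge H_q(X,Y|W)-H(X_J,Y_J|U,W_J)-o(1).
$$

By the Appendix, we may take $|\mathcal U|\le|\mathcal S|+1$. The kernels $p(u|x)$ and $p(y|u,w)$ then converge along a subsequence. The limit has $S$-marginal $q$. By continuity, it satisfies $R_{01}+R_{02}\ge I(U;X,Y|W)\ge C(q)$. ∎

## VIII. Proof of Theorem 3

Say that Encoder $j$ *has an advantage* if, for some $L$, some independent pairs $(V_1,\tilde X_1^L)$ and $(V_2,\tilde X_2^L)$ satisfy $I(V_j;\tilde Y^L)>I(V_j;\tilde Z^L)$.

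**Case 1: some encoder has an advantage.** Suppose that Encoder $j$ has one, and let the other encoder send i.i.d. blocks with the corresponding law. This creates a memoryless wiretap channel from $V_j$. By the wiretap coding theorem [18, Ch. 17], Encoder $j$ can send a uniform message at a positive rate, with no key, vanishing error and vanishing information leakage.

If $j=1$, then $(0,0)\in\mathcal R_\kappa(q^{(1)})$ for large $\kappa$, so $\lambda_1=0$.

If $j=2$ and $\lambda_1<\infty$, take an achievable pair with $R_{01}<1$. Encoder 2 can draw $K_2$ privately and deliver it in a separate phase of $O(n)$ channel uses. Up to vanishing total variation, this yields a shared key independent of what the eavesdropper saw in that phase. So $(R_{01},0)$ is achievable at a larger ratio, and again $\lambda_1=0$.

By symmetry, $\lambda_1,\lambda_2\in\{0,\infty\}$ in Case 1.

**Case 2: neither encoder has an advantage.** For all $L$ and all independent pairs, we then have
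$$
I(V_j;\tilde Y^L)\le I(V_j;\tilde Z^L),\qquad I(V_1;\tilde Y^L|V_2)\le I(V_1;\tilde Z^L|V_2). \tag{5}
$$
The second inequality follows by applying the first for each value of $V_2$.

Let $(R_{01},R_{02})$ be achievable for $q^{(1)}$, with $s=1-R_{01}>0$. Write $M=X_1^n$. Condition (1) gives $\Pr\{Y^n\ne M\}\to0$. Fano's inequality and (4), which did not use degradedness, give
$$
H(M|K,\tilde Y^N)=o(n),\qquad I(M;\tilde Z^N)=o(n). \tag{6}
$$

Take $V_1=(M,K_1)$ and $V_2=K_2$. The pairs $(V_1,\tilde X_1^N)$ and $(V_2,\tilde X_2^N)$ induced by the code are independent. By (6),
$$
I(V_1;\tilde Y^N|V_2)\ge n-o(n),\qquad I(V_1;\tilde Z^N)\le nR_{01}+o(n). \tag{7}
$$
Next,
$$
\begin{aligned}
H(V_2|\tilde Z^N)&\ge I(V_1;V_2|\tilde Z^N)\\
&\overset{(a)}{=}I(V_1;\tilde Z^N|V_2)-I(V_1;\tilde Z^N)\\
&\overset{(b)}{\ge}ns-o(n),
\end{aligned}
$$
where (a) uses the independence of $V_1$ and $V_2$, and (b) uses (5) and (7). Therefore
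$$
0\le I(V_2;\tilde Z^N)\le n(R_{02}-s)+o(n). \tag{8}
$$
This shows that $\lambda_1\ge1$, and by symmetry $\lambda_2\ge1$.

Combining (7) and (8),
$$
I(V_1,V_2;\tilde Y^N)-I(V_1;\tilde Z^N)-I(V_2;\tilde Z^N)\ge n(2s-R_{02})-o(n). \tag{9}
$$
If $\lambda_1<2$, we can choose the achievable pair with $R_{02}<2s$, and then fix one $n$ for which (9) is positive. By (5), this is condition (3) with $L=N$. The same argument applies if $\lambda_2<2$.

So if either exchange rate is below 2, the channel is synergistic. Since $C(q^{(1)})=1$, Theorem 1 then gives $(0,1)\in\mathcal R_\kappa(q^{(1)})$ for large $\kappa$. Hence $\lambda_1=1$, and by symmetry $\lambda_2=1$. Together with Case 1, this proves the statements about general channels.

A degraded channel falls under Case 2 by data processing. We have just shown that (a) implies (b). Theorems 1 and 2 show that (b) implies (c). Applying (c) to $q^{(1)}$ gives (a). ∎

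## IX. Proof of Theorem 4

**Part (a).** The outer bound follows from Theorem 2. For the inner bound, note that Lemmas 2–4 use the evaluation of AND only as a subroutine. They remain valid if Encoder 1 cribs within each run of that subroutine. It therefore suffices to evaluate AND with cribbing.

Since $\tilde X_2$ is not resolved, there are input pairs $(a_0,b_0)$ and $(a_1,b_1)$, with $b_0\ne b_1$, whose eavesdropper laws $\pi_0,\pi_1$ have overlapping supports. Thus $\tau=\|\pi_0-\pi_1\|<1$.

Encoder 2, holding the bit $\beta$, draws bits $s_1,\dots,s_k$ uniformly with parity $\beta$ and sends $b_{s_1},\dots,b_{s_k}$. Encoder 1 cribs these symbols and sends $a_{s_1},\dots,a_{s_k}$. The eavesdropper's law is
$$
\Big(\frac{\pi_0+\pi_1}{2}\Big)^{\otimes k}+(-1)^\beta\Big(\frac{\pi_0-\pi_1}{2}\Big)^{\otimes k},
$$
which is within $\tau^k/2$ of a law that does not depend on $\beta$.

Encoder 1 now knows both bits. It sends their AND with a repetition code, while Encoder 2 holds a fixed symbol at which $p(\tilde y|\tilde x_1,\tilde x_2)$ depends on $\tilde x_1$. This phase depends only on the AND. Making both phases long gives an $\epsilon$-evaluation for any $\epsilon>0$.

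**Part (b).** Take a cribbing code with distance $\epsilon$ in (1). Since $\tilde z^N$ determines $\tilde x_2^N=\chi(\tilde z^N)$, the induced law factors as
$$
p(x^n,w^n,k_1,k_2,\tilde z^N)=q^{\otimes n}(x^n,w^n)\,\alpha_1(x_1^n,k_1,\tilde z^N)\,\alpha_2(x_2^n,k_2,\tilde z^N),
$$
where
$$
\alpha_1=p(k_1)\sum_{\tilde x_1^N}p(\tilde x_1^N|x_1^n,k_1,\tilde x_2^N)\,p(\tilde z^N|\tilde x_1^N,\tilde x_2^N),\qquad
\alpha_2=p(k_2)\,p(\tilde x_2^N|x_2^n,k_2).
$$

By averaging, some value $z^*$ of $\tilde Z^N$ has positive probability and satisfies $\|p_{S^n|z^*}-q^{\otimes n}\|\le\epsilon$. We build a code for the noiseless problem from it. Encoder $j$ draws $k_j$ with probability proportional to $\alpha_j(x_j^n,k_j,z^*)$, or arbitrarily if all these weights vanish, and sends $k_j$ as its message. The decoder applies $p(y^n|k_1,k_2,w^n,z^*)$. By degradedness, this is also the conditional law of $Y^n$ when $X^n$ is added to the conditioning.

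If the sources had law $p_{X^nW^n|z^*}$, this code would produce exactly $p_{S^n|z^*}$. The true source law is within $\epsilon$ of $p_{X^nW^n|z^*}$, so the code produces a law within $2\epsilon$ of $q^{\otimes n}$. Its message rates are $R_{01}$ and $R_{02}$. Hence $\mathcal R^{\rm crib}_\kappa(q)\subseteq\mathcal D(q)$.

Conversely, take a code for the noiseless problem. We may assume that message $j$ has rate at most $\log|\mathcal X_j|+1$, since otherwise Encoder $j$ can send $X_j^n$ and let the decoder run the encoding map. Each encoder pads its message with its own key. The encoders then transmit in turn using point-to-point channel codes, and both have positive capacity by assumption. This uses no cribbing, and its bandwidth ratio is bounded in terms of the channel and the alphabets. Thus $\mathcal D(q)\subseteq\mathcal R_\kappa(q)\subseteq\mathcal R_\kappa^{\rm crib}(q)$ for $\kappa\ge\kappa_0$. ∎

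## X. Converse Proof of Proposition 1

Put $m=\lfloor1/\theta\rfloor$. We show that every achievable pair satisfies $R_{02}\ge m(1-R_{01})$, whatever the bandwidth ratio. The idea is that one transmission of Encoder 2 could protect $m$ independent copies of Encoder 1. It is a classical analogue of the no-cloning argument for the quantum erasure channel [20].

Run Encoder 2 once, producing $(K_2,\tilde X_2^N)$. Run $m$ independent copies of Encoder 1, with source strings $M_i$ and keys $K_{1,i}$. Draw i.i.d. labels $J_1,\dots,J_N\in\{0,\dots,m\}$ with $\Pr\{J_t=i\}=\theta$ for $i=1,\dots,m$.

Connect copy $i$ and Encoder 2 through the channel whose state at time $t$ is $\mathbf 1\{J_t=i\}$, and call the output sequences $\tilde Y^{(i)}$ and $\tilde Z^{(i)}$. For each $i$, this is distributed as the original system, so (6) applies. Put $O_i=(K_{1,i},\tilde Y^{(i)})$.

The other copies interact with $\tilde X_2^N$ only at times with $J_t\ne i$, and at those times $\tilde Z^{(i)}$ reveals $\tilde X_{2t}$. The remaining labels and all variables of the other copies can therefore be generated from $\tilde Z^{(i)}$ with independent randomness. This gives
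$$
(M_i,K_{1,i})-\tilde Z^{(i)}-(M_l,O_l)_{l\ne i}. \tag{10}
$$
Consequently,
$$
\begin{aligned}
nR_{02}&\ge I(K_2;M^m|O^m)\\
&=\sum_{i=1}^m\big[H(M_i|O^m,M^{i-1})-H(M_i|O^m,M^{i-1},K_2)\big]\\
&\overset{(a)}{\ge}\sum_{i=1}^m\big[H(M_i|K_{1,i},\tilde Z^{(i)})-H(M_i|O_i,K_2)\big]\\
&\overset{(b)}{\ge}mn(1-R_{01})-o(n).
\end{aligned}
$$
Here (a) uses (10) and the fact that $\tilde Y^{(i)}$ is a function of $\tilde Z^{(i)}$. Step (b) uses (6) and $H(K_{1,i})\le nR_{01}$. ∎

## XI. Conclusion

With an arbitrary constant bandwidth ratio and no cribbing, the exchange rate between the pairwise keys of a finite MAC-WT is 0, 1, or at least 2. On degraded channels, a value below 2 is equivalent to reaching the single-encoder key rate for every target at large bandwidth.

Three questions remain. We do not know whether a finite exchange rate can be a non-integer, and Example 1 with $1/3<\theta<1/2$ is a natural test case. We have no single-letter test for (3) that is both necessary and sufficient. Finally, our threshold $\kappa_0$ is large and has not been optimized, and the region at small bandwidth ratios is open in general.

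## Appendix: Auxiliary Cardinality Bound

Write the p.m.f. of Section VII as $p(u)\,p(x|u)\,q(w|x)\,p(y|u,w)$. To each $u$, attach the vector formed by $(p(s|u))_{s\in\mathcal S}$ and $H(X,Y|W,U=u)$. These vectors lie in an affine space of dimension $|\mathcal S|$. By Carathéodory's theorem, their mean under $p(u)$ is a convex combination of at most $|\mathcal S|+1$ of them. Using these weights as the new $p(u)$ preserves the factorization, the law of $S$, and $H(X,Y|U,W)$.

## References

[1] V. Ramachandran, T. J. Oechtering and M. Skoglund, "Multi-terminal strong coordination subject to secrecy constraints," arXiv:2411.14123, Nov. 2024.

[2] A. D. Wyner, "The common information of two dependent random variables," *IEEE Trans. Inf. Theory*, vol. 21, no. 2, 1975.

[3] P. Cuff, "Distributed channel synthesis," *IEEE Trans. Inf. Theory*, vol. 59, no. 11, 2013.

[4] M. H. Yassaee, A. Gohari and M. R. Aref, "Channel simulation via interactive communications," *IEEE Trans. Inf. Theory*, vol. 61, no. 6, 2015.

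[5] G. Cervia, G. Bassi and M. Skoglund, "Secure strong coordination," in *Proc. IEEE CNS*, 2020.

[6] G. R. Kurri, V. Ramachandran, S. R. B. Pillai and V. M. Prabhakaran, "Multiple access channel simulation," *IEEE Trans. Inf. Theory*, vol. 68, no. 11, 2022.

[7] F. Willems and E. van der Meulen, "The discrete memoryless multiple-access channel with cribbing encoders," *IEEE Trans. Inf. Theory*, vol. 31, no. 3, 1985.

[8] V. Ramachandran, T. J. Oechtering and M. Skoglund, "Multi-terminal strong coordination over noisy channels with encoder co-operation," arXiv:2501.12227, 2025.

[9] E. Tekin and A. Yener, "The general Gaussian multiple-access and two-way wiretap channels: Achievable rates and cooperative jamming," *IEEE Trans. Inf. Theory*, vol. 54, no. 6, 2008.

[10] M. L. Jørgensen et al., "Shout to secure: Physical-layer wireless security with known interference," in *Proc. IEEE GLOBECOM*, 2007.

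[11] S. Halevi, Y. Ishai, E. Kushilevitz and T. Rabin, "Additive randomized encodings and their applications," in *Proc. CRYPTO*, 2023.

[12] N. Bitansky, S. Erabelli, R. Garg and Y. Ishai, "Shuffling is universal: Statistical additive randomized encodings for all functions," Cryptology ePrint Archive, 2025/1442.

[13] N. Bitansky, S. Erabelli and R. Garg, "Additive randomized encodings from public key encryption," Cryptology ePrint Archive, 2025/104.

[14] D. Harnik, Y. Ishai, E. Kushilevitz and J. B. Nielsen, "OT-combiners via secure computation," in *Proc. TCC*, 2008.

[15] H. Chen and R. Cramer, "Algebraic geometric secret sharing schemes and secure multi-party computations over small fields," in *Proc. CRYPTO*, 2006.

[16] A. Orlitsky and J. R. Roche, "Coding for computing," *IEEE Trans. Inf. Theory*, vol. 47, no. 3, 2001.

[17] A. Garcia and H. Stichtenoth, "On the asymptotic behaviour of some towers of function fields over finite fields," *J. Number Theory*, vol. 61, no. 2, 1996.

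[18] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed. Cambridge University Press, 2011.

[19] C. H. Bennett, G. Brassard, C. Crépeau and U. M. Maurer, "Generalized privacy amplification," *IEEE Trans. Inf. Theory*, vol. 41, no. 6, 1995.

[20] C. H. Bennett, D. P. DiVincenzo and J. A. Smolin, "Capacities of quantum erasure channels," *Phys. Rev. Lett.*, vol. 78, no. 16, 1997.
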